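# Optimality and Complexity of PAI-ordered Classes in a K-Class-based Dedicated Storage System

Claude

*Autonomous unpublished manuscript*

Storage classes are usually formed by ranking the products by PAI (product activity index, or demand per unit of space) and cutting the ranked list. We determine exactly which storage systems justify this practice, for single command travel and under the constant-space assumption. The ranking yields an optimal layout for every product mix and every number of classes if and only if the travel times satisfy a five-point inequality. In the continuous model of a storage system, this says that the travel time to a random location has a density $f$ with $f^{-2/3}$ convex. Square-in-time racks satisfy the condition, as do rectangular warehouses with rectilinear travel from a corner. For every fixed continuous system that violates it, finding an optimal layout is NP-hard with at most four classes (binary-coded product data, Turing reductions). On every rectangular AS/RS rack that is not square in time, two classes suffice for hardness. On these continuous racks the ranking is nevertheless within a factor 17/16 of optimal for any number of classes.

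**Keywords:** class-based dedicated storage layout, ABC classification, unit load system, AS/RS, NP-hardness

## 1. Introduction

A class-based storage policy divides the products of a unit load system into $K$ classes and gives each class a zone, within which its loads are placed at random. The usual way to form the classes is ABC classification. The products are ranked by PAI, the reciprocal of the cube-per-order index, and the list is cut into $K$ blocks. We call such a partition *ordered*.

Hausman, Schwarz and Graves (1976) and Rosenblatt and Eynan (1989) optimized the boundaries of classes ranked by turnover. Yu, de Koster and Guo (2015) did so for finitely many items with space sharing. Ranking is harmless if a product may be divided between classes, but with indivisible products a knapsack effect appears. Yang (2003) studied the resulting two-class problem, PTN[2]. He proved that an ordered partition is optimal when travel time is linear in the location number, and gave a four-product counterexample for other travel times. He conjectured that PTN[2] is NP-hard and asked for a worst-case bound on his PAI-based heuristic. Yang and Kim (2004) extended the linear case to three classes. Muppani and Adil (2006) noted that ranking can also be suboptimal in a model with space costs. The linear case is the only one for which we know an earlier proof of optimality for all product mixes, and it includes neither a two-dimensional rack nor a rectangular floor.

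In this paper we characterize all travel-time profiles for which the ranking is optimal. We use Yang's model, including his constant-space assumption that a class needs the sum of the space requirements of its products. We treat both his discrete locations and the continuous representation customary in AS/RS analysis. There are three results.

1. In either model, an ordered partition is optimal for all product mixes and all $K$ if and only if inequality (3) below holds. For a nonconstant profile in the continuous model, this is equivalent to convexity of $f^{-2/3}$, where $f$ is the travel-time density (Theorem 11).
2. In the continuous model there is no intermediate case. If the ranking fails on even one product mix, then the problem on that fixed system is NP-hard for some $K\le4$ (Theorem 11). For binary-coded product data, Yang's conjecture holds on every rectangular rack except the square-in-time one (Corollary 12).
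3. The performance ratio of the best ordered partition is unbounded in general. On continuous rectangular racks it is at most $17/16$ for all $K$, and at most $27/26$ for $K=2$ (Theorem 14).

Two tools come from elsewhere. Passing from two classes to $K$ classes by a potential is the sortability method of Hwang, Rothblum and Yao (1996); see also Anily and Federgruen (1991) on consecutive partitions. Also, our continuous condition turns out to say that the cumulative travel time is matrix convex of order two. The analysis in Section 3.3 follows ideas of Hansen and Tomiyama (2007) and Heinävaara (2019) on such functions, although we prove what we need.

Section 2 defines the problem. Section 3 gives the solvable cases. Section 4 constructs counterexamples in all other cases and proves hardness. Section 5 gives the algorithm and its performance bound. The main symbols are collected in Table 1.

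**Table 1.** Notation

| Notation | Meaning |
|---|---|
| $r_i,\ d_i$ | space requirement and retrieval rate of product $i$ |
| $\mathrm{PAI}_i$ | $d_i/r_i$ |
| $C_k,\ R_k,\ D_k$ | class $k$, its space and its retrieval rate |
| $\mathrm{CAI}_k$ | $D_k/R_k$, the class activity index |
| $R,\ D$ | total space and total retrieval rate |
| $t(x)$ | one-way travel time to position $x$ |
| $m(u,v)$ | mean of $t$ over $[u,v]$ |
| $L(z),\ U(z)$ | $m(u,z)$ and $m(z,v)$, for given $u<v$ |
| $Z(P)$ | cost of partition $P$ |

## 2. K-Class-Based Storage Problem

Arrange the storage space by travel time from the pick-up/deposit (P/D) station. The system is then described by a *profile*, a bounded, nonnegative, nondecreasing function $t$ on $(0,R)$. We exclude constant profiles, for which all layouts have the same cost. There are $n$ products, with $r_i>0$, $d_i>0$ and $\sum r_i=R$. We consider two models.

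- In the *discrete model*, $t=t_j$ on $(j-1,j]$ and the $r_i$ are integers. The *possible cuts* are the integers in $[0,R]$.
- In the *continuous model*, $t$ is any profile and the $r_i$ are real. Every point of $[0,R]$ is a possible cut.

Let $2\le K\le n$. A partition $P=(C_1,\dots,C_K)$ into nonempty classes has cuts $z_k=R_1+\dots+R_k$, with $z_0=0$, and class $k$ occupies the zone $[z_{k-1},z_k]$. The expected single command travel time is $E(SC_K\mid P)=2Z(P)/D$, where

$$Z(P)=\sum_{k=1}^K D_k\,m(z_{k-1},z_k).\tag{1}$$

**PTN[K]:** Given the products, find a partition into $K$ classes that minimizes $Z$.

A partition is *ordered* if no product has a smaller PAI than a product in a later class. A profile is *$K$-exact* if every instance of PTN[K] on it has an ordered optimal partition. It is *exact* if it is $K$-exact for all $K$.

It suffices to verify exactness for distinct PAIs. Indeed, given any PAI-nonincreasing list, perturb the $d_i$ to make it strictly decreasing and let the perturbation tend to zero. There are finitely many partitions, so some partition into consecutive blocks of that list is optimal in the limit. This also shows that ties may be broken arbitrarily.

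The mean $m$ is continuous and nondecreasing in each argument. For given $u<v$, extend $L$ and $U$ to $[u,v]$ by continuity. Then $L\le U$, and $L<U$ unless $t$ is constant on $(u,v)$. Also

$$(z-u)L(z)+(v-z)U(z)=(v-u)\,m(u,v).\tag{2}$$

The following property is the $K$-class form of Property 5 of Yang (2003).

**Property 1.** (i) Dividing a zone in two, with the larger CAI first, does not increase $Z$. (ii) Rearranging the classes by nonincreasing CAI does not increase $Z$.

**Proof:** For two classes on $[u,z]$ and $[z,v]$, equation (2) gives

$$D_1L(z)+D_2U(z)=(D_1+D_2)\,m(u,v)-\frac{R_1R_2}{R_1+R_2}(\mathrm{CAI}_1-\mathrm{CAI}_2)(U(z)-L(z)).$$

This proves (i). It also shows that two adjacent classes in the wrong order cost at least as much as their union, which costs at least as much as the two in the right order. This proves (ii). ∎

Call $(u,a,x,b,v)$ an *admissible quintuple* if $0\le u<a<x<b<v\le R$ are possible cuts and, in the discrete model, $b-a\ge3$. The *five-point inequality* is

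$$\big(L(x)-L(a)\big)\big(U(b)-U(x)\big)\ \ge\ \big(L(b)-L(x)\big)\big(U(x)-U(a)\big).\tag{3}$$

It involves the storage system only, not the products. Write $F_\lambda=L-\lambda U$.

**Property 2.** (i) Inequality (3) fails if and only if $F_\lambda(x)<\min\{F_\lambda(a),F_\lambda(b)\}$ for some $\lambda>0$. These $\lambda$ then form an open interval.

(ii) Let $t$ be nonconstant on $(u,v)$ and let $\lambda<\lambda'$. If $z$ minimizes $F_\lambda$ and $z'$ minimizes $F_{\lambda'}$ over the same subset of $[u,v]$, then $z\le z'$.

**Proof:** (i) The conditions on $\lambda$ are $L(x)-L(a)<\lambda(U(x)-U(a))$ and $\lambda(U(b)-U(x))<L(b)-L(x)$. All four differences are nonnegative, so a positive solution exists exactly when (3) fails.

(ii) Adding the two optimality inequalities gives $U(z')\ge U(z)$. If $z'<z$, then $U(z')=U(z)$, and the two inequalities give $L(z')=L(z)$. Now (2) forces $L(z)=U(z)$, a contradiction. ∎

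## 3. Solvable Cases of PTN[K]

### 3.1 Two adjacent classes

**Proposition 3.** Suppose that (3) holds for all admissible quintuples with end points $u$ and $v$. Let two classes $C_1,C_2$ fill $[u,v]$, and let their products have distinct PAIs. Then some ordered division of these products into two nonempty classes costs no more.

**Proof:** Number the products $1,\dots,s$, with PAIs $\rho_1>\dots>\rho_s$, and put $y_i=u+r_1+\dots+r_i$. Let $\Delta$ be the concave piecewise linear function with $\Delta(u)=0$ and slope $\rho_i$ on $(y_{i-1},y_i)$. Define

$$\psi(z,w)=wL(z)+(\Delta(v)-w)U(z),$$

which is nonincreasing in $w$. The given division costs $\psi(x,D_1)$, where $x=u+R_1$.

It suffices to find $j$ with $\psi(y_j,\Delta(y_j))\le\psi(x,D_1)$. For $0<j<s$ the left side is the cost of an ordered division. For $j=0$ or $s$ it is the cost of a single zone, which can be divided by Property 1(i).

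If $x=y_j$ we are done, because $D_1\le\Delta(x)$. So let $y_{i-1}<x<y_i$. For any $\rho$,

$$D_1=\rho(x-u)+\sum_{j\in C_1}(\rho_j-\rho)r_j.\tag{4}$$

*Case 1: $i\in C_2$.* Since $x>y_{i-1}$, class $C_1$ contains a product after $i$, so $i<s$. Put

$$\rho=\rho_{i+1},\quad a=y_{i-1},\quad b=y_{i+1},\quad \Lambda(z)=\Delta(a)+\rho(z-a).$$

The sum in (4) is at most the corresponding sum over $j<i$. Hence $D_1\le\Lambda(x)$.

*Case 2: $i\in C_1$.* Since $x<y_i$, class $C_1$ omits a product before $i$, so $i>1$. Put

$$\rho=\rho_{i-1},\quad a=y_{i-2},\quad b=y_i,\quad \Lambda(z)=\Delta(b)-\rho(b-z).$$

The sum in (4) is at most the corresponding sum over $j\le i$. Again $D_1\le\Lambda(x)$.

In both cases $\Lambda\le\Delta$ at $a$ and at $b$. Put $A=\Lambda(u)$ and $B=\Lambda(v)-\Delta(v)$. Then $A\ge0$ in Case 1 and $B\ge0$ in Case 2. By (2),

$$F(z):=\psi(z,\Lambda(z))=\rho(v-u)m(u,v)+AL(z)-BU(z).$$

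We claim that $F(x)\ge\min\{F(a),F(b)\}$. If $AB\le0$, then $F$ is monotone and the claim holds. Otherwise $A,B>0$. Since $\Lambda\le\Delta$ at $a$ and $b$, this implies $a>u$ and $b<v$. In the discrete model, the integer $x$ lies strictly inside product $i$, so $r_i\ge2$ and $b-a\ge3$. Thus $(u,a,x,b,v)$ is admissible, and Property 2(i) with $\lambda=B/A$ proves the claim. Consequently

$$\psi(x,D_1)\ge F(x)\ge\min\{F(a),F(b)\}\ge\min\{\psi(a,\Delta(a)),\psi(b,\Delta(b))\}.\qquad∎$$

### 3.2 Any number of classes

**Proposition 4.** If (3) holds for all admissible quintuples, then $t$ is exact. If it holds for those with $(u,v)=(0,R)$, then $t$ is 2-exact.

**Proof:** The second statement follows from Proposition 3. For the first, number the products by strictly decreasing PAI. Among the optimal partitions choose one minimizing $\sum_k(\max C_k-\min C_k)$. By Property 1(ii), we may arrange its classes by nonincreasing CAI.

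Suppose that the index ranges $[\min C_k,\max C_k]$ of two adjacent classes intersect. Their lengths then sum to at least the length of the range of their union. After the replacement given by Proposition 3, the lengths sum to strictly less, and the partition is still optimal. This is a contradiction.

Hence adjacent classes have disjoint ranges. The CAI order puts the range with the smaller indices first, so the partition is ordered. ∎

### 3.3 The condition in the continuous model

**Property 5.** Let $t$ be absolutely continuous on $[u,v]$ and differentiable at $z\in(u,v)$. Suppose that an affine function $\ell$, positive on $[u,v]$, satisfies $t'\ge\ell^{-3}$ almost everywhere, with equality at $z$. Then $L'(z)>0$, $U'(z)>0$ and $(U'/L')'(z)\ge0$.

**Proof:** For $y\in\{u,v\}$, let $g(z)$ be the mean of $t$ between $y$ and $z$. Then

$$g'(z)=\frac{t(z)-g(z)}{z-y}=\int_0^1\theta\,t'(y+\theta(z-y))\,d\theta\ \ge\int_0^1\frac{\theta\,d\theta}{((1-\theta)\ell(y)+\theta\ell(z))^3}=\frac1{2\ell(y)\ell(z)^2}.$$

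Differentiating the first equality gives $(z-y)g''(z)=t'(z)-2g'(z)$. Therefore

$$(z-y)\frac{g''(z)}{g'(z)}\le\frac{2\ell(y)}{\ell(z)}-2=-(z-y)\frac{2\ell'}{\ell(z)}.$$

Taking $y=u<z$ and then $y=v>z$, we obtain $L''/L'\le-2\ell'/\ell\le U''/U'$ at $z$. ∎

Thus, if the hypothesis holds at every interior point of a subinterval, $U$ is a convex function of $L$ on that subinterval.

**Proposition 6.** In the continuous model the following are equivalent.

(a) Inequality (3) holds for all admissible quintuples.

(b) The profile is continuously differentiable on $(0,R)$, with $t'>0$, and $c=(t')^{-1/3}$ is concave.

(c) The travel time to a uniformly random position has a density $f$ that is positive on an open interval and zero outside it, and $f^{-2/3}$ is convex on that interval.

**Proof:** (b) ⇒ (a). For $0<u<v<R$, apply Property 5 with a supporting line of $c$ at each $z$. Then $U$ is a convex function of $L$, which is (3). The cases $u=0$ and $v=R$ follow by continuity.

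(a) ⇒ (b). Let $T(z)=\int_0^z t$, a convex function, and write square brackets for divided differences. Since $L(z)=T[u,z]$ and $U(z)=T[z,v]$, inequality (3) reads

$$T[x,b,v]\,T[u,a,x]-T[u,x,b]\,T[a,x,v]\ge0.\tag{5}$$

On affine functions define the symmetric form $\langle p,q\rangle=(Tpq)[u,a,x,b,v]$. Put $e_y(z)=z-y$. Multiplication by $e_y$ deletes the node $y$ from a divided difference. Hence the left side of (5) is

$$\langle e_a,e_u\rangle\langle e_b,e_v\rangle-\langle e_a,e_v\rangle\langle e_b,e_u\rangle.$$

This is $(b-a)(v-u)$ times the determinant of the form in the basis $(z,1)$, so that determinant is nonnegative.

Next, $e_a$ is a convex combination of $e_u$ and $e_x$. So $\langle e_a,e_a\rangle$ is a convex combination of second divided differences of $T$, and is nonnegative. Likewise $\langle e_b,e_b\rangle\ge0$. The form is therefore positive semidefinite:

$$(Tq^2)[u,a,x,b,v]\ge0\quad\text{for all affine }q.\tag{6}$$

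Condition (6) is preserved by translating and averaging $T$. It therefore holds on $(\varepsilon,R-\varepsilon)$ for the convolution $T_\varepsilon$ of $T$ with a smooth probability density supported in $[-\varepsilon,\varepsilon]$. Letting the nodes coalesce gives $(T_\varepsilon q^2)^{(4)}\ge0$. With $s=T_\varepsilon''+\varepsilon>0$, it follows that

$$s''q^2+8s'qq'+12s\,q'^2\ge0.$$

At any point, $q$ and $q'$ can be prescribed freely. Hence $3ss''\ge4s'^2$, which says that $c_\varepsilon=s^{-1/3}$ is concave.

For continuity points $\alpha<\beta$ of $t$,

$$\int_\alpha^\beta c_\varepsilon^{-3}\longrightarrow t(\beta)-t(\alpha)\qquad(\varepsilon\to0).\tag{7}$$

A positive concave function on an interval of length at most $R$ varies by a factor of at most $R/\delta$ among points at distance at least $\delta$ from the ends. Apply (7) to one pair with $t(\beta)>t(\alpha)$. It follows that, for small $\varepsilon$, the $c_\varepsilon$ are uniformly bounded above and away from zero on each compact subinterval. Being concave, they have a subsequence converging locally uniformly to a positive concave function $c$. By (7), $t(\beta)-t(\alpha)=\int_\alpha^\beta c^{-3}$ at continuity points, and hence everywhere by monotonicity. This is (b).

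(b) ⇔ (c). Under either condition, $t$ has a continuously differentiable inverse $V$, and $Rf=V'=c(V)^3>0$. Put $g=(Rf)^{-2/3}=c(V)^{-2}$. Under either condition, $g$ and $c$ are locally Lipschitz and have right derivatives, which satisfy $g'_+(\tau)=-2c'_+(V(\tau))$. So $g$ is convex exactly when $c$ is concave. ∎

Condition (6) is the criterion of Heinävaara (2019, Theorem 1.4) for $T$ to be convex on Hermitian $2\times2$ matrices. For smooth $T$, condition (b) is the criterion of Hansen and Tomiyama (2007, Theorem 2.3).

### 3.4 Standard layouts

**Corollary 7.** The following continuous systems are exact.

(i) Systems with $t(x)=t_0+Cx^{1/p}$, where $C>0$ and $p\ge1$. These include a single line of locations, the square-in-time rack and the cubic-in-time rack ($p=1,2,3$).

(ii) Systems with a log-concave travel-time density. These include every rectangular warehouse with rectilinear travel and the P/D station at a corner or at the middle of a wall.

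**Proof:** In (i), $c$ is a multiple of $x^{(1-1/p)/3}$, which is concave. In (ii), $f^{-2/3}=\exp(-\frac23\log f)$ is convex. In the rectangular warehouses named, travel time is the sum of two independent uniform variables. Its density is a trapezoid or a triangle, and hence is log-concave. Now apply Propositions 6 and 4. ∎

These results transfer to discrete locations. If $t_j=m(j-1,j)$ for a continuous profile, then each discrete instance is a continuous instance with the same costs. If $m(j-1,j)\le t_j\le\kappa\,m(j-1,j)$ for all $j$, then any performance ratio bound for the profile holds for the $t_j$ after multiplication by $\kappa$.

## 4. Counterexamples and NP-hardness

### 4.1 A counterexample for every violation

Suppose that (3) fails for an admissible quintuple. Then $L(b)>L(x)$ and $U(x)>U(a)$, so $t$ is nonconstant on $(u,b)$ and on $(a,v)$. We may assume that

$$\begin{aligned}&u=0,\ \text{ or }\ m(0,u')>m(0,u)\ \text{ for every possible cut }u'>u;\\&v=R,\ \text{ or }\ m(v',R)<m(v,R)\ \text{ for every possible cut }v'<v.\end{aligned}\tag{8}$$

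Indeed, if the first line fails, then $t$ is constant on $(0,u')$ for some possible cut $u'\in(u,a]$. Replace the quintuple by $(0,u,u',b,v)$. This is admissible, the left side of (3) is zero for it, and the right side is positive. The second line is then arranged symmetrically, without changing the left end point.

Fix such a quintuple, and rationals $0<\lambda_0<\lambda_1$ in the interval of Property 2(i). For $\lambda\in[\lambda_0,\lambda_1]$ and possible cuts $a\le p<q\le b$, define an instance by Table 2. Product $E_1$ is omitted if $u=0$, and $E_2$ is omitted if $v=R$. Terms belonging to an omitted product are dropped below. The products other than the fillers are called *main*. Their number $K_0\in\{2,3,4\}$ will be the number of classes.

**Table 2.** The test instance, with retrieval rates $d_i=\rho r_i+e_i$

| Product | $E_1$ | $H_1$ | fillers | $H_2$ | $E_2$ |
|---|---|---|---|---|---|
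| $r_i$ | $u$ | $p-u$ | total $q-p$ | $v-q$ | $R-v$ |
| $e_i$ | $M$ | $1$ | $0$ | $-\lambda$ | $-M$ |

The constants are chosen as follows. Let $\sigma$ be the least positive number among $u$, $a-u$, $v-b$ and $R-v$. By (8) there is a $\gamma>0$ with

$$m(0,u+\sigma)-m(0,u)\ge\gamma\ \text{ if }u>0,\qquad m(v,R)-m(v-\sigma,R)\ge\gamma\ \text{ if }v<R.$$

Take integers $M>(1+\lambda_1)\sup t/\gamma$ and $\rho>\max\{M,\lambda_1\}/\sigma$. Then all $d_i$ are positive.

Let $\Sigma$ be the set of points $p+\sum_{i\in I}r_i$, where $I$ ranges over all sets of fillers.

**Property 8.** In every optimal $K_0$-class partition of the test instance, the main products lie in separate zones in the order of Table 2, and the zone of $H_1$ ends at a minimizer of $F_\lambda$ over $\Sigma$.

**Proof:** Let $\mu(i)$ be the mean of $t$ over the zone of product $i$. Then

$$Z=\rho R\,m(0,R)+M\mu(E_1)-M\mu(E_2)+\mu(H_1)-\lambda\mu(H_2).$$

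Put $Z_0=\rho R\,m(0,R)+M\,m(0,u)-M\,m(v,R)$. For each $z\in\Sigma$, the cost $Z_0+F_\lambda(z)$ is attained by leaving $E_1$ and $E_2$ alone in their zones and sharing the fillers between $H_1$ and $H_2$.

Every partition has $\mu(E_1)\ge m(0,u)$ and $\mu(E_2)\le m(v,R)$. Suppose that another main product lies in the zone of $E_1$ or before it. Then $\mu(E_1)\ge m(0,u+\sigma)$, so

$$Z\ge Z_0+M\gamma-\lambda_1\sup t>Z_0+\sup t\ge Z_0+F_\lambda(p),$$

and the partition is not optimal. The same holds if another main product lies in the zone of $E_2$ or after it. So in an optimal partition the zones of $H_1$ and $H_2$ lie in $[u,v]$. Hence $\mu(H_1)\ge L(p)$ and $\mu(H_2)\le U(q)$.

Suppose that the zone of $H_1$ does not precede that of $H_2$. Then $\mu(H_1)\ge\mu(H_2)$, so

$$\mu(H_1)-\lambda\mu(H_2)\ge\begin{cases}(1-\lambda)L(p)>F_\lambda(p),&\lambda\le1,\\(1-\lambda)U(q)>F_\lambda(q),&\lambda\ge1.\end{cases}$$

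This contradicts optimality, because $p,q\in\Sigma$.

The main products therefore occupy the $K_0$ zones in order, and the zones of $H_1$ and $H_2$ meet at some $z\in\Sigma$. Since $\mu(H_1)\ge L(z)$ and $\mu(H_2)\le U(z)$, the cost is at least $Z_0+F_\lambda(z)$. So $z$ is a minimizer. ∎

**Proposition 9.** If (3) fails for an admissible quintuple, then some instance with $K_0\le4$ classes and $K_0+2$ products has no ordered optimal partition. If the quintuple has $(u,v)=(0,R)$, then $K_0=2$.

**Proof:** Minimize $F_\lambda$ over the possible cuts in $[a,b]$. By Property 2(ii), the open intervals between the least and the greatest minimizer are disjoint for different $\lambda$. Only countably many of them can be nonempty. Choose $\lambda\in[\lambda_0,\lambda_1]$ with a unique minimizer $z^*$. By Property 2(i), $a<z^*<b$.

Choose possible cuts $a\le p<z^*<q\le b$ with $z^*-p\ne q-z^*$. In the discrete model $(p,q)=(a,b)$ works unless $z^*$ is the midpoint. In that case $b-a\ge4$, and $(a+1,b)$ works.

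Use two fillers, of sizes $z^*-p$ and $q-z^*$. By Property 8, every optimal partition puts the first filler in an earlier class than the second. Now increase the retrieval rate of the second filler slightly. This creates no new optimal partition, and it gives the second filler the larger PAI. Hence no optimal partition is ordered. ∎

The counterexample of Yang (2003) has $t_j=1$ for $j\le16$ and $t_j=2$ for $17\le j\le30$. This profile violates (3) at $(0,14,16,20,30)$.

### 4.2 NP-hardness on a fixed system

We now fix a profile in the continuous model and scale space so that $R=1$. The input consists only of the rational numbers $r_i$ and $d_i$, written in binary. No smoothness or computability of $t$ is assumed, because the reduction never evaluates $t$.

**Proposition 10.** If (3) fails for an admissible quintuple, then finding an optimal partition is NP-hard under polynomial-time Turing reductions, for some $K_0\in\{2,3,4\}$. If the quintuple has $(u,v)=(0,R)$, then $K_0=2$.

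**Proof:** Failure of (3) persists under small perturbations. So we may take the quintuple to be rational, and keep it rational while arranging (8). Choose a common denominator $N_0$ of $a,x,b$ so large that

$$F_\lambda(z)>F_\lambda(x)\quad\text{for all }\lambda\in[\lambda_0,\lambda_1]\text{ and all }z\in[a,b]\text{ within }1/N_0\text{ of }a\text{ or }b.\tag{9}$$

This is possible by continuity and compactness. The quintuple and $\lambda_0,\lambda_1,M,\rho,N_0$ are constants of the reduction.

We reduce from the NP-complete problem PARTITION (Garey and Johnson, 1979): given positive integers $w_i$ with sum $2W$, decide whether some subset has sum $W$. Put

$$h=\frac1{N_0W},\qquad N=\frac{b-a}h,\qquad\Gamma=\{a,a+h,\dots,b\}.$$

Note that $x\in\Gamma$. Suppose that we have a solver for PTN[$K_0$] on $t$.

*Step 1: minimizing over the grid.* Let $k=\lfloor\log_2(N+1)\rfloor$. Take $(p,q)=(a,b)$ and fillers of sizes $h,2h,\dots,2^{k-1}h$ and $(N+1-2^k)h$, omitting the last if it is zero. Then $\Sigma=\Gamma$. By Property 8, one call to the solver yields a minimizer $z(\lambda)$ of $F_\lambda$ over $\Gamma$.

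*Step 2: making the minimizer unique.* By Property 2(ii), $z(\lambda)$ is nondecreasing. Bisect $[\lambda_0,\lambda_1]$ repeatedly, each time keeping a half over which $z(\cdot)$ increases least. After $\lfloor\log_2N\rfloor+1$ steps the increase is less than $h$, so $z(\cdot)$ has the same value $z^*$ at both ends. Let $\lambda$ be the midpoint of the last interval. By Property 2(ii), $z^*$ is the only minimizer of $F_\lambda$ over $\Gamma$.

*Step 3: deciding PARTITION.* Put $p=z^*-hW$ and $q=z^*+hW$. By (9), both lie in $[a,b]$. Use fillers of sizes $hw_i$. Then $\Sigma\subseteq\Gamma$, and $z^*\in\Sigma$ if and only if some subset of the $w_i$ has sum $W$. By Property 8, this holds if and only if the solver ends the zone of $H_1$ at $z^*$.

There are $O(\log N)$ calls, each on an instance of polynomial length. ∎

The encoding matters. If all of $t_1,\dots,t_R$ are listed in the input, the usual knapsack recursion finds the largest $D_1$ for each $R_1$ and solves PTN[2] in $O(nR)$ steps. So, unless P = NP, Yang's conjecture requires a compactly described system, as here.

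### 4.3 The characterization

**Theorem 11.** Let $t$ be a nonconstant profile.

(i) In either model, $t$ is exact if and only if (3) holds for all admissible quintuples. It is 2-exact if and only if (3) holds for those with $(u,v)=(0,R)$. A profile that is not exact has a counterexample with at most four classes and six products.

(ii) In the continuous model, $t$ is exact if and only if the travel time has a density $f$, positive on an open interval and zero outside it, with $f^{-2/3}$ convex on that interval.

(iii) In the continuous model, if $t$ is not exact, then PTN[K] on $t$ is NP-hard in the sense of Section 4.2 for some $K\le4$. If $t$ is not 2-exact, then PTN[2] on $t$ is NP-hard.

**Proof:** Part (i) combines Propositions 4 and 9. Parts (ii) and (iii) follow from (i) together with Propositions 6 and 10, respectively. ∎

Consider a rectangular AS/RS rack with the P/D station at a corner. Scale its sides, measured in time, to $1$ and $S\ge1$. The travel time to a point is the larger of its two coordinates, so

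$$t(x)=\max\{\sqrt x,\ x\},\qquad 0<x<R=S.\tag{10}$$

**Corollary 12.** The square-in-time rack, $S=1$, is exact. For every fixed $S>1$, the rack (10) is not 2-exact, and PTN[2] on it is NP-hard in the sense of Section 4.2.

**Proof:** The first statement is in Corollary 7. Let $S>1$ and $(u,v)=(0,S)$. On $[1,S]$, the function $L(z)=z/2+1/(6z)$ is strictly convex, while $U(z)=(z+S)/2$ is affine and increasing. So (3) fails whenever $1\le a<x<b<S$. ∎

## 5. An Algorithm and Performance Bound

### 5.1 The algorithm and two examples

The best ordered partition is found by the standard recursion for consecutive partitions.

**ALGORD[K]**

Step 1. Number the products by nonincreasing PAI. Put $y_i=r_1+\dots+r_i$ and $\Delta_i=d_1+\dots+d_i$.

Step 2. For $i=1,\dots,n$, set $Z_1(i)=\Delta_i\,m(0,y_i)$.

Step 3. For $k=2,\dots,K$ and $i=k,\dots,n$, set

$$Z_k(i)=\min_{k-1\le j<i}\big\{Z_{k-1}(j)+(\Delta_i-\Delta_j)\,m(y_j,y_i)\big\}.$$

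Step 4. Return a partition $P^o$ attaining $Z_K(n)$.

The algorithm uses $n$ evaluations of $\int_0^yt$ and $O(Kn^2)$ arithmetic operations. It is optimal on every exact profile. In general, write $\eta=Z(P^o)/Z(P^*)$, where $P^*$ is optimal.

**Example 1.** No bound on $\eta$ holds for all profiles. Let $K=2$ and $N\ge2$, and take

$$r=(1,1,N,N),\qquad d=(N^2+2N,\,2,\,N,\,1).$$

Let $t_j=0$ for $j\le N+1$ and $t_j=1$ otherwise. The choice $C_1=\{1,3\}$ costs 3, while each ordered partition costs more than $N/2$. Hence $\eta>N/6$.

**Example 2.** On the rack (10), let $K=2$ and take

$$r=\left(\tfrac9{16},\ \tfrac{55}{16},\ \tfrac{15}{16},\ S-\tfrac{79}{16}\right),\qquad d=\left(\tfrac98S,\ \tfrac{55}{16}+\tfrac1S,\ \tfrac{15}{16},\ \tfrac1S\right).$$

For large $S$ the PAIs are strictly decreasing. When product 4 is in $C_2$, we have $Z/S=\frac98m(0,R_1)+\frac12D_2+o(1)$ as $S\to\infty$. Table 3 shows that $\liminf\eta\ge44/43$.

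**Table 3.** Limiting costs in Example 2

| $C_1$ | $\{1\}$ | $\{1,2\}$ | $\{1,2,3\}$ | $\{1,3\}$ |
|---|---|---|---|---|
| $R_1$ | $9/16$ | $4$ | $79/16$ | $3/2$ |
| $\lim Z/S$ | $44/16$ | $177/64$ | $2.815\ldots$ | $43/16$ |

### 5.2 A basic property of rectangular racks

Let $\Delta$ be the concave piecewise linear function on $[0,R]$ with $\Delta(0)=0$ and $\Delta(y_i)=\Delta_i$. For arbitrary cuts $0=z_0<\dots<z_k=R$ with $k\le K$, define the *relaxed cost*

$$\Phi=\sum_{j=1}^k\big(\Delta(z_j)-\Delta(z_{j-1})\big)\,m(z_{j-1},z_j).$$

This is the cost of cutting the ranked list when products may be divided.

In any partition, the first $j$ classes have total retrieval rate at most $\Delta(z_j)$, and the zone means are nondecreasing. By summation by parts, $Z(P)$ is at least the relaxed cost of the cuts of $P$. On the other hand, if every cut is a product boundary $y_i$, then $Z(P^o)\le\Phi$, since any missing cuts can be added by Property 1(i).

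Consider a cut $z$ with neighbouring cuts $u$ and $v$, lying in a product of PAI $\rho$. By concavity of $\Delta$, the zones on its two sides have retrieval rates $A+\rho(z-u)$ and $\rho(v-z)-B$, with constants $A,B\ge0$. Hence, while $z$ stays in that product and in $[u,v]$,

$$\Phi=\text{constant}+AL(z)-BU(z).\tag{11}$$

A cut that reaches a neighbour is deleted, and (11) remains valid there.

**Property 13.** On the rack (10) there are cuts with $\Phi\le Z(P^*)$ of which at most one is not a product boundary. If there is such a cut $x$, with left neighbour $u$, then $u<1\le x$.

**Proof:** Start from the cuts of $P^*$. Mark the product boundaries and the point 1. Take an unmarked cut with neighbours $u$ and $v$. Let $J$ be the largest closed subinterval of $[u,v]$ that contains the cut and has no marked interior point.

If $u\ge1$, then $L$ and $U$ are affine on $J$.

If $J\subseteq[0,1]$, then Property 5 applies at every interior point $z$ of $J$. Indeed, let $\ell$ be the tangent at $z$ to $2^{1/3}y^{1/6}$. It is positive on $[0,S]$, lies above $(t')^{-1/3}=2^{1/3}y^{1/6}$ for $y<1$, and lies above $(t')^{-1/3}=1$ for $y>1$.

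In both cases (11) is a concave function of $L$ on $J$. So the cut can be moved to an end of $J$ without increasing $\Phi$, which reduces the number of unmarked cuts.

When no such move remains, every unmarked cut exceeds 1 and has its left neighbour below 1. Thus any cut that is not a product boundary, whether unmarked or equal to 1, is the first cut in $[1,S]$. ∎

### 5.3 Performance ratio bound

**Theorem 14.** On every rack (10) and for every product mix, $\eta\le17/16$ for all $K$, and $\eta\le27/26$ for $K=2$.

**Proof:** Put $N=17$ in general and $N=27$ for $K=2$, and let $\varepsilon=1/(N-1)$. Take the cuts of Property 13. If all are product boundaries, we are done. Otherwise let the exceptional cut $x$ lie in the product occupying $[a,b]$. Its neighbours are product boundaries, so

$$u\le a<x<b\le v,\qquad u<1\le x.$$

Write $\Phi(z)$ for the relaxed cost with this cut moved to $z$. It suffices to show that $\min\{\Phi(a),\Phi(b)\}\le(1+\varepsilon)\Phi(x)$.

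*Step 1: random rounding.* Since $t(y)\ge y$, with equality for $y\ge1$, we have $U(z)\ge(z+v)/2$, with equality at $x$. By (11),

$$\Phi(z)-\Phi(x)\le A\,(L(z)-L(x))+B\,(x-z)/2.\tag{12}$$

The right zone has a nonnegative retrieval rate when the cut is at $b$, so $B\le\rho(v-b)\le\rho v$. With the cut at $x$, that zone therefore has retrieval rate at least $\rho(b-x)$, and its mean travel time is at least $v/2$. Hence

$$\Phi(x)\ge AL(x)+B\,(b-x)/2.\tag{13}$$

Put $\bar z=x-\varepsilon(b-x)$. If $\bar z\le a$, then (12) and (13) give $\Phi(a)\le(1+\varepsilon)\Phi(x)$. Otherwise choose $z\in\{a,b\}$ at random with mean $\bar z$. By (12) and (13), it remains to prove

$$\mathbb E\,L(z)\le(1+\varepsilon)L(x).\tag{14}$$

*Step 2: reduction to a scalar inequality.* Let $g(y)=t(y)-y=\max\{\sqrt y-y,0\}$ and $G=\int_u^1g>0$. Write $L(z)=(z+u)/2+e(z)$, where $e(z)$ is the mean of $g$ over $[u,z]$. Let $M$ be an upper bound for $e$, to be chosen below. Define $\theta\in(0,1]$ by

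$$e(b)=\frac G{b-u}=\theta^2M.$$

Put $w_z=(z-u)/(b-u)$. For $z\in[u,b]$ we have $w_ze(z)\le\theta^2M$, with equality at $x$. Hence $e(z)\le\theta^2M+(1-w_z)M$. Since $1-w_{\bar z}=(1+\varepsilon)(1-w_x)$,

$$\begin{aligned}\mathbb E\,L(z)-(1+\varepsilon)L(x)&\le-\frac{\varepsilon(b+u)}2+\theta^2M+(1+\varepsilon)M\Big(1-w_x-\frac{\theta^2}{w_x}\Big)\\&\le-\frac{\varepsilon(b+u)}2+(1+\varepsilon)M(1-\theta)^2.\end{aligned}$$

The last line uses $w_x+\theta^2/w_x\ge2\theta$. Now $(b+u)/2=G/(2\theta^2M)+u$ and $(1+\varepsilon)/\varepsilon=N$. So (14) follows if, for all $\theta\in[0,1]$,

$$N\theta^2(1-\theta)^2\le\frac G{2M^2}+\frac uM\,\theta^2.\tag{15}$$

The left side of (15) is at most $N/16$.

*Step 3: two classes.* Here $u=0$ and $G=1/6$. We have $e(z)=\frac23\sqrt z-\frac z2\le\frac29$ for $z\le1$, and $e(z)=1/(6z)$ for $z\ge1$. Take $M=2/9$. Then $G/(2M^2)=27/16$, which proves (15) for $N=27$.

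*Step 4: any number of classes.* First let $u\ge1/4$, and put $\sigma=\sqrt u$. Since $g$ is nonincreasing on $[1/4,S]$, we may take $M=g(u)=\sigma(1-\sigma)$. Also $G=(1-\sigma)^2(3\sigma^2+2\sigma+1)/6$. With $\nu=\sigma/(1-\sigma)$, the right side of (15) is

$$\frac12+\frac1{3\nu}+\frac1{12\nu^2}+\nu\theta^2\ \ge\ \frac{25}{54}+\frac4{9\nu}+\nu\theta^2\ \ge\ \frac{25}{54}+\frac{4\theta}3.$$

The first inequality uses $(1/\nu-2/3)^2\ge0$, and the second is the arithmetic-geometric mean inequality.

We check that $17\theta^2(1-\theta)^2\le25/54+4\theta/3$ in three ranges.

- For $\theta\le1/5$, the left side is at most $272/625<25/54$.
- For $\theta\ge1/2$, the right side is at least $61/54>17/16$.
- For $\theta=1/2-w$ with $0\le w\le0.3$, the right side minus the left side is

$$\frac{29}{432}-\frac{4w}3+17w^2\Big(\frac12-w^2\Big)\ \ge\ \frac{29}{432}-\frac{4w}3+6.97w^2.$$

The last quadratic has negative discriminant, so it is positive.

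Finally let $u\le1/4$, and take $M=\max g=1/4$. The right side of (15) is $8G+4u\theta^2$. It is concave in $u$ on $[0,1/4]$, because $dG/du=-g(u)$ is decreasing there. At $u=0$ it equals $4/3>17/16$, and at $u=1/4$ inequality (15) has just been proved. So (15) holds on the whole interval. ∎

Yang's heuristic ALGPTN[2] starts from the best ordered partition and accepts only improvements. The bound $27/26$ therefore holds for it as well on these racks.

## 6. Conclusion

Under single command travel and the constant-space assumption, ranking by PAI is optimal for all product mixes and all numbers of classes exactly when the five-point inequality holds. In the continuous model this is the convexity of $f^{-2/3}$, and every other nonconstant profile gives an NP-hard problem with at most four classes. The usual practice is thus optimal in the continuous models of the square-in-time rack and of the rectilinear rectangular warehouse with a corner or mid-wall P/D station. On all other rectangular racks it can fail, but it loses at most 6.25 percent.

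We have not determined the exact worst-case ratio on rectangular racks. Its supremum for two classes lies between $44/43$ and $27/26$. Dual command cycles and space sharing within a class are not covered, and whether they admit a similar characterization remains open.

## Reference

Anily, S. and Federgruen, A. (1991), Structured partitioning problems, *Operations Research*, 39(1), 130-149.

Garey, M. R. and Johnson, D. S. (1979), *Computers and Intractability*, W. H. Freeman, San Francisco.

Hansen, F. and Tomiyama, J. (2007), Differential analysis of matrix convex functions, *Linear Algebra and its Applications*, 420, 102-116; arXiv:math/0601290.

Hausman, W. H., Schwarz, L. B. and Graves, S. C. (1976), Optimal storage assignment in automatic warehousing systems, *Management Science*, 22(6), 629-638.

Heinävaara, O. (2019), Characterizing matrix monotonicity of fixed order on general sets, arXiv:1906.06155.

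Hwang, F. K., Rothblum, U. G. and Yao, Y.-C. (1996), Localizing combinatorial properties of partitions, *Discrete Mathematics*, 160, 1-23.

Muppani, V. R. and Adil, G. K. (2006), Formation of storage classes in the presence of space cost for warehouse planning, *International Journal of Services Operations and Informatics*, 1(3).

Rosenblatt, M. J. and Eynan, A. (1989), Deriving the optimal boundaries for class-based automatic storage/retrieval systems, *Management Science*, 35(12), 1519-1524.

Yang, M. (2003), Analysis and optimization of a 2-class-based dedicated storage system, *Journal of the Korean Institute of Industrial Engineers*, 29(3), 222-229.

Yang, M. and Kim, S. (2004), Optimization of a 3-class-based dedicated linear storage system, *Journal of the Korean Institute of Industrial Engineers*, 30(3), 190-196.

Yu, Y., de Koster, R. B. M. and Guo, X. (2015), Class-based storage with a finite number of items: using more classes is not always better, *Production and Operations Management*, 24(8), 1235-1247.
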